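# How Correlations Decay in the Random Hierarchy Model: A Short Proof by Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does a learner need before it can see the rules of a hierarchical grammar in the statistics of its sentences? For the Random Hierarchy Model, Favero et al. (2025) found that the correlations revealing level $\ell$ emerge from sampling noise at $P_\ell=(1-f)^{-1}vm^{\ell+1}$ examples. We give a short, self-contained proof of this law. The rules of each level are a sample drawn without replacement, and the variance of the correlations follows from the textbook formula for the variance of a weighted sample mean. Each level divides the variance by $m$ because it averages $m$ draws, and $1-f$ is the finite population correction. The error bound is uniform in the depth of the grammar, its branching factor and the density of its rules.

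## 1. Introduction

*Synonyms* are different strings that play the same role in a grammar. Because they occur in the same contexts, a learner can recognize them from correlations and merge them into a latent symbol. How strong are these correlations at a given depth? How many sentences does it take to measure them?

Favero et al. (2025) answer both questions for the *Random Hierarchy Model* (RHM), and use the answer to predict the order in which diffusion models acquire compositional rules. Their derivation is a recursion on moments of rule probabilities. It imports its base case from a separate calculation, which in turn relies on the statistics of hypergeometric counts. We replace this chain by one identity.

**Contributions.**

- We derive the mean and variance of the token-latent correlations at all levels at once. No separate base case or hypergeometric calculation is needed.
- We control the nonuniform distribution of the latent symbols and the conditioning on a tuple being grammatical. The result holds for each entry of the correlation matrix, with an error rate.
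- We derive the sampling noise, and with it the sample complexity $P_\ell$.

No result from the literature is assumed in the proofs.

### 1.1 Related work

**Correlations in the RHM.** Cagnetta et al. (2024) introduced the model and computed the moments of its rule counts. Cagnetta and Wyart (2024, Apps. D–F) obtained the token-token and token-tuple correlations and the sampling noise, treating the common ancestor as uniform in the large-$m$ limit. Favero et al. (2025, App. A) start from that result and propagate it to latent tuples, tracking diagonal and off-diagonal second moments. This is the closest work and the only derivation of the general formula that we know. It also appears in Favero (2025), and Cagnetta et al. (2025) summarize the resulting laws.

**Learning by clustering.** Layerwise clustering of hierarchical data goes back to Malach and Shalev-Shwartz (2018). Ren et al. (2026) prove that layerwise training learns the supervised RHM. Korchinski et al. (2026) prove recovery from latent-latent correlations for balanced, separated grammars, and Parley et al. (2026) treat trees of varying shape. These works use other statistics than the one studied here.

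**Origin of the tools.** The intuition that each rule costs a factor $m$ by averaging over synonyms is not ours. It underlies the central-limit heuristic of Cagnetta et al. (2024) and is stated by Korchinski et al. (2026). Lemma 2 is classical in survey sampling (Cochran, 1977, Ch. 2), and Appendix B uses the decomposition of Hoeffding (1948). Our contribution is to turn that intuition into a complete proof with these tools.

## 2. Background and setup

### 2.1 The Random Hierarchy Model

Fix a depth $L$, a branching factor $s\ge2$, a vocabulary $[v]=\{1,\dots,v\}$ for each level, and a number $m$ of rules per symbol. Put

$$N=v^s,\qquad f=\frac{vm}{N}=\frac{m}{v^{s-1}}<1 .$$

A grammar consists of independent, uniformly random injections

$$R_k:[v]\times[m]\to[v]^s,\qquad k=1,\dots,L.$$

The rule $r=(a,j)$ rewrites the level-$k$ symbol $a$ as the tuple $R_k(r)$ of level-$(k-1)$ symbols. Tuples in the image of $R_k$ are *grammatical*. Each has a unique *parent* $a$, and tuples with the same parent are *synonyms*.

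A sentence is generated from a uniform root at level $L$. Each symbol is expanded independently by one of its $m$ rules, chosen uniformly. We write $h^{(k)}_i$ for the $i$-th symbol at level $k$, and $x_i=h_i^{(0)}$ for the $d=s^L$ visible tokens. The symbols $\mathbb P$ and $\mathbb E$ refer to sentences of a fixed grammar, and $\langle\cdot\rangle$ averages over grammars.

### 2.2 Correlations and denoising

At low noise, a diffusion model must infer a corrupted token, say $x_1$, from its context. Fix $2\le\ell\le L$, and let $T=\mathbf h^{(\ell-2)}_{s+1:2s}$ be the tuple of children of $h_2^{(\ell-1)}$. The lowest common ancestor of $x_1$ and $T$ is $h_1^{(\ell)}$. For $\mu\in[v]$ and $\nu\in[v]^s$, define

$$C=C^{(\ell)}(\mu,\nu)=\mathbb P[x_1=\mu,\,T=\nu]-\mathbb P[x_1=\mu]\,\mathbb P[T=\nu].$$

Only grammatical tuples matter, since $C=0$ for the others. We therefore write $\langle\cdot\rangle_\nu$ for the average conditioned on $\nu$ being in the image of $R_{\ell-1}$.

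Let $\hat C$ be the same expression with probabilities replaced by frequencies in $P$ independent sentences. As in Favero et al. (2025), the lower levels are taken to be decoded already, so that $T$ is observed.

## 3. Theoretical analysis

### 3.1 Sample complexities

We write $A\simeq B$ if $A/B=1+O(\varepsilon)$ as $\varepsilon\to0$. Here $\varepsilon=m^{-1/2}+\ell/v$, with $1/P$ added when a training set is involved. All implied constants are absolute. This covers the limit $v,m\to\infty$ at fixed $f$ considered by Favero et al., as well as $f\to0$ and $f\to1$.

**Theorem 1** (the law of Favero et al., 2025). *Let $2\le\ell\le L$, $\mu\in[v]$ and $\nu\in[v]^s$.*

*(i) In every grammar, synonyms have identical correlations with $x_1$.*

*(ii) The correlations satisfy*

$$\langle C\rangle_\nu=0,\qquad \langle C^2\rangle_\nu\simeq\frac{1-f}{v^3m^{\ell+2}}.$$

*(iii) The sampling noise satisfies*

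$$\big\langle\mathbb E(\hat C-C)^2\big\rangle_\nu\simeq\frac1{v^2mP}.$$

*Hence the mean-square signal divided by the mean-square noise is $\simeq P/P_\ell$, where*

$$P_\ell=\frac{v\,m^{\ell+1}}{1-f}.$$

Parts (i) and (ii) are proved in Appendix A, and part (iii) in Appendix B. The same proofs apply to any token and any tuple of level-$(\ell-2)$ siblings whose lowest common ancestor is at level $\ell$. One only replaces "first" and "second" by the relevant child positions.

**Where the factors come from.** The proof produces the variance as a product:

$$\langle C^2\rangle_\nu\simeq
\underbrace{\frac1{m^2}}_{\text{choice of synonym}}\cdot
\underbrace{\frac1{v\,m^{\ell-1}}}_{\text{token branch}}\cdot
\underbrace{\frac1v}_{\text{tuple branch}}\cdot
\underbrace{\frac{1-f}{vm}}_{\text{common ancestor}} .$$

The indicator of $\mu$ has variance about $1/v$, and is averaged over $m$ rules at each of $\ell-1$ levels. The indicator of the parent of $\nu$ also has variance about $1/v$. These two functions are uncorrelated over the population of all $N$ tuples. Their covariance arises because the common ancestor uses only a sample of $vm$ tuples, a fraction $f$ of that population.

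**Dependence on the dimension.** At the top level, $P_L=(1-f)^{-1}vm\,d^{\log m/\log s}$, which is polynomial in $d$.

**Local constraints.** By (9) below, a grammatical visible tuple has probability close to $1/(vm)$ at a given position. It is therefore absent from that position in $\lfloor tvm\rfloor$ sentences with probability tending to $e^{-t}$. This gives the first scale, $P_1\sim vm$.

### 3.2 Clustering and one-step gradient descent

**Clustering.** The variance in (ii) also measures the gap between synonym classes. Let $\nu,\nu'$ be the tuples produced by two fixed rules with parents $b\ne b'$. Running Appendix A without conditioning, and with $H=\mathbf 1_b-\mathbf 1_{b'}$, gives

$$\big\langle (C^{(\ell)}(\mu,\nu)-C^{(\ell)}(\mu,\nu'))^2\big\rangle\simeq\frac{2(1-f)}{v^3m^{\ell+2}}.$$

**One-step gradient descent.** For completeness we recall the link to training from Favero et al. (2025, App. B). Consider a softmax predictor of $x_1$ with logits $W_{\mu,T}$, initialized to output the empirical marginal $\hat{\mathbb P}[x_1=\mu]$. Its empirical cross-entropy $\mathcal L$ satisfies

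$$-\frac{\partial\mathcal L}{\partial W_{\mu,\nu}}
=\hat{\mathbb E}\Big[\big(\mathbf 1[x_1=\mu]-\hat{\mathbb P}[x_1=\mu]\big)\mathbf 1[T=\nu]\Big]=\hat C .$$

For $P\gg P_\ell$, the first update is thus synonym-invariant up to a relative error that is small in mean square.

## 4. Conclusions

The sample complexity $P_\ell$ follows from viewing a random grammar as a sequence of samples without replacement. Like the original result, Theorem 1 compares signal and noise in mean square, and is not a high-probability guarantee for a particular clustering algorithm. That a trained U-Net learns a level once its correlations are detectable is Assumption 4.1 of Favero et al. (2025). They support it with experiments, and we do not prove it.

# Supplementary Material

## A. Token-latent tuple correlations

For a function $F$ on a finite set, $\bar F$ and $\sigma^2(F)$ denote its mean and variance under the uniform distribution.

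**Lemma 2.** *Draw $\tau_1,\dots,\tau_n$ uniformly without replacement from a set of size $M\ge2$, and let $\bar F=0$. For any constants $w_r$,*

$$\Big\langle\Big(\sum_r w_rF(\tau_r)\Big)^2\Big\rangle=\sigma^2(F)\,\frac{M\sum_r w_r^2-(\sum_r w_r)^2}{M-1}.$$

*If all $w_r\ge0$, this is at most $\sigma^2(F)\sum_r w_r^2$.*

*Proof.* We have $\langle F(\tau_r)^2\rangle=\sigma^2(F)$. Given $\tau_r$, the other $M-1$ values of $F$ sum to $-F(\tau_r)$. Hence $\langle F(\tau_r)F(\tau_{r'})\rangle=-\sigma^2(F)/(M-1)\le0$ for $r\ne r'$. Expand the square. ∎

**Reduction to two siblings.** Let $g_k(a)$ be the probability that the level-$k$ symbol $a$ expands into a string beginning with $\mu$. Then

$$g_0=\mathbf 1_\mu,\qquad g_k(a)=\frac1m\sum_{j=1}^m g_{k-1}\big(R_k(a,j)_1\big).\tag{1}$$

Let $p_k$ be the distribution of $h_1^{(k)}$. That node uses the rule $r=(a,j)$ with probability $w^{(k)}_r=p_k(a)/m$.

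Let $b$ be the parent of $\nu$. Given $h_1^{(\ell-1)}$ and $h_2^{(\ell-1)}$, the events $x_1=\mu$ and $T=\nu$ are independent, with probabilities $g_{\ell-1}(h_1^{(\ell-1)})$ and $\mathbf 1_b(h_2^{(\ell-1)})/m$. So $mC$ is the covariance of $G(h_1^{(\ell-1)})$ and $H(h_2^{(\ell-1)})$, where

$$G=g_{\ell-1}-\bar g_{\ell-1},\qquad H=\mathbf 1_b-1/v .$$

The tuple $\nu$ enters only through $b$, which proves (i). Writing $w_r=w_r^{(\ell)}$ and $\tau_r=R_\ell(r)$, we obtain

$$mC=S-S_1S_2,\tag{2}$$

where

$$S=\sum_r w_rG(\tau_{r,1})H(\tau_{r,2}),\qquad S_1=\sum_r w_rG(\tau_{r,1}),\qquad S_2=\sum_r w_rH(\tau_{r,2}).$$

The pair $(G,H)$, the tuples $\tau_r$ and the weights $w_r$ depend respectively on the rules below, at and above level $\ell$. They are therefore independent, also after conditioning on $\nu$ being grammatical.

**Below the common ancestor.** By (1), for $a\ne a'$ the difference $g_k(a)-g_k(a')$ is a sum of $2m$ draws with weights $\pm1/m$. These weights sum to zero, so we may center $g_{k-1}$. Given the lower levels, Lemma 2 shows that the difference has mean square $\frac2m\frac N{N-1}\sigma^2(g_{k-1})$. Since $\sigma^2(g)=\frac1{2v^2}\sum_{a,a'}(g(a)-g(a'))^2$, we get

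$$\langle\sigma^2(g_k)\rangle=\lambda\,\langle\sigma^2(g_{k-1})\rangle=\lambda^k\,\frac{v-1}{v^2},
\qquad\lambda=\frac{1-1/v}{m(1-1/N)}.\tag{3}$$

Note that $1-1/v\le m\lambda\le1$.

To condition on $\nu$, pick a uniform rule $(a^*,j^*)$ of level $\ell-1$. If $\nu$ is not already grammatical, overwrite the output of that rule with $\nu$. Every injection containing $\nu$ arises either from itself, or from one of $N-vm$ others with a unique choice of rule. The result is thus uniform among such injections.

Overwriting changes $g_{\ell-1}$ only at $a^*$, and by at most

$$\frac{\max g_{\ell-2}-\min g_{\ell-2}}m\le\frac{\sqrt{2v}}m\,\sigma(g_{\ell-2}).$$

It therefore changes $\sigma(g_{\ell-1})$ by at most $\sqrt2\,\sigma(g_{\ell-2})/m$. By (3), this is a relative change of at most $\sqrt2/(m\sqrt\lambda)\le2/\sqrt m$ in root mean square. The triangle inequality gives

$$\langle\sigma^2(G)\rangle_\nu\simeq\frac1{v\,m^{\ell-1}}.\tag{4}$$

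**Above the common ancestor.** The weights $w_r^{(k)}$ are independent of $R_k$. They sum to $1$, and their squares sum to $\|p_k\|^2/m$, where $\|\cdot\|$ is the Euclidean norm. For any $F$ on $[v]^s$ with $\bar F=0$, Lemma 2 gives

$$\Big\langle\Big(\sum_r w_r^{(k)}F(R_k(r))\Big)^2\Big\rangle=\kappa_k\,\sigma^2(F),
\qquad\kappa_k=\frac{N\langle\|p_k\|^2\rangle/m-1}{N-1}.\tag{5}$$

Taking $F(\tau)=\mathbf 1_a(\tau_1)-1/v$ and then summing over $a$, we find

$$\big\langle(p_{k-1}(a)-1/v)^2\big\rangle=\frac{v-1}{v^2}\,\kappa_k,
\qquad\langle\|p_{k-1}\|^2\rangle=\frac1v+\Big(1-\frac1v\Big)\kappa_k.\tag{6}$$

The root is uniform, so $\kappa_L=\frac{1-f}{vm(1-1/N)}$. Substituting (6) into the definition of $\kappa_{k-1}$ gives $\kappa_{k-1}=\kappa_L+\lambda\kappa_k$. Since $\lambda\le1/m$, for every $1\le k\le L$,

$$\kappa_k=\kappa_L\big(1+\lambda+\dots+\lambda^{L-k}\big)\simeq\frac{1-f}{vm}.\tag{7}$$

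**At the common ancestor.** The two coordinates $\tau_1,\tau_2$ of a uniform tuple are independent. So $G(\tau_1)H(\tau_2)$ has mean zero and variance $\sigma^2(G)\sigma^2(H)$, where $\sigma^2(H)=(v-1)/v^2$. Applying (5) with the lower levels held fixed gives

$$\langle S_1^2\rangle_\nu=\kappa_\ell\langle\sigma^2(G)\rangle_\nu,\qquad
\langle S_2^2\rangle_\nu=\kappa_\ell\,\sigma^2(H),\qquad
\langle S^2\rangle_\nu=\sigma^2(H)\,\langle S_1^2\rangle_\nu.\tag{8}$$

It remains to handle the product $S_1S_2$. Condition on all other levels and on the first symbol of every $\tau_r$. This fixes $S_1$. Group the rules by first symbol. Within each group the remaining $s-1$ symbols are drawn without replacement from $[v]^{s-1}$, and different groups are independent.

Each $H(\tau_{r,2})$ then has conditional mean zero. So do $S$ and $S_1S_2$, and (2) gives $\langle C\rangle_\nu=0$.

By Lemma 2 applied in each group, the conditional mean of $S_2^2$ is at most $\sigma^2(H)\sum_r w_r^2\le\sigma^2(H)/m$. Hence, by (8),

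$$\langle(S_1S_2)^2\rangle_\nu\le\frac{\sigma^2(H)}m\langle S_1^2\rangle_\nu=\frac1m\langle S^2\rangle_\nu .$$

The triangle inequality in (2), followed by (8), (7) and (4), now yields

$$m^2\langle C^2\rangle_\nu\simeq\langle S^2\rangle_\nu\simeq\frac1v\cdot\frac{1-f}{vm}\cdot\frac1{v\,m^{\ell-1}} .$$

This proves (ii). ∎

## B. Sampling noise

Put $\alpha=\mathbb P[x_1=\mu]$, $\beta=\mathbb P[T=\nu]$ and $\Omega=\alpha(1-\alpha)\beta(1-\beta)$.

**The marginals are nearly uniform.** We claim that

$$\langle(v\alpha-1)^2\rangle_\nu=O(1/m),\qquad\langle(vm\beta-1)^2\rangle_\nu=O(1/m).\tag{9}$$

The second bound follows from (7) and (8), because $vm\beta-1=vS_2$.

Without conditioning, the first bound follows from (6) and (7), because $\alpha=p_0(\mu)$. Overwriting a rule changes $\alpha$ by at most the probability $p_{\ell-1}(a^*)/m$ of using that rule. This has mean square $\langle\|p_{\ell-1}\|^2\rangle/(vm^2)=O((vm)^{-2})$, which proves (9).

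The map $t\mapsto t(1-t)$ is 1-Lipschitz on $[0,1]$, so (9) and Cauchy–Schwarz give

$$\langle\Omega\rangle_\nu\simeq\frac1{v^2m}.\tag{10}$$

**Variance of the estimator.** Fix the grammar. For the $i$-th sentence, let $\xi_i=\mathbf 1[x_1=\mu]-\alpha$ and $\zeta_i=\mathbf 1[T=\nu]-\beta$. Then

$$\hat C=\frac{P-1}{P^2}\sum_i\xi_i\zeta_i-\frac1{P^2}\sum_{i<j}(\xi_i\zeta_j+\xi_j\zeta_i).$$

Thus $\mathbb E\hat C=(1-1/P)C$. Distinct summands are uncorrelated, since some sentence appears in only one of them, and only through a single centered factor.

Each summand of the second sum has variance $2(\Omega+C^2)$. Using $\xi_i^2=\alpha(1-\alpha)+(1-2\alpha)\xi_i$ and the analogous identity for $\zeta_i$, each summand of the first sum has variance $\Omega+(1-2\alpha)(1-2\beta)C-C^2$. Adding the variances and the squared bias gives

$$P\,\mathbb E(\hat C-C)^2=\Big(1-\frac1P\Big)\Omega+\Big(1-\frac1P\Big)^2(1-2\alpha)(1-2\beta)\,C+O(C^2).$$

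Now average over grammars. Since $\langle C\rangle_\nu=0$, the last two terms contribute

$$O\big(\langle(\alpha+\beta)|C|\rangle_\nu+\langle C^2\rangle_\nu\big)=O\big(v^{-5/2}m^{-2}\big),$$

by Cauchy–Schwarz, (9) and part (ii). This is smaller than (10) by a factor $O(1/m)$, which proves (iii). Dividing (ii) by (iii) gives $P/P_\ell$ and completes the proof of Theorem 1. ∎
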